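\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\pen}{\mathrm{pen}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rema}{Remark}
\newenvironment{remark}{\begin{rema}\rm}{\end{rema}}

\begin{document}

\title{Wavelet Filtering for Bipartite Ranking:\\
the Distortion Rate from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a simpler proof of the theorem on which Cl\'emen\c{c}on and Depecker base their approach to \textit{functional bipartite ranking}. If the second moments of the wavelet coefficients of a random curve are summable to the power $1/(1+2r)$, then keeping the $N$ coefficients with largest moments costs $O(N^{-2r})$ in mean square and, for a Lipschitz posterior probability, $O(N^{-r})$ in optimal $\auc$. We obtain the first rate by summing the inequality $\min(v,t)\leq v^{\theta}t^{1-\theta}$, with no estimate on the decay of the coefficients, and the optimal constant comes out of the same line. The second rate follows from the triangle inequality for Gini's mean difference. The companion statement on model selection is shown to need a correction, and an amended version is proved.
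\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Bipartite ranking} asks for an ordering of the observations that places those with a positive label first, accuracy being commonly measured by the area under the ROC curve ($\auc$), see \cite{CLV08} or \cite{CV09}. When the observations are curves, Cl\'emen\c{c}on and Depecker \cite{CD13} rank them through the $N$ wavelet coefficients with largest second moments. Their main theorem \cite[Theorem 2]{CD13} bounds the mean square distortion caused by this filter, and \cite[Proposition 3]{CD13} converts the bound into one on the loss of optimal $\auc$.

The core of the theorem is a tail estimate for sequences, usually called \textit{Stechkin's lemma}; refer to \cite[Section 7.4]{DTU} for its history. In \cite{CD13}, the decay of the rearranged coefficients is estimated first, and the tail of a power series is summed next. The simplest proof we know of also starts from a decay estimate, and concludes by H\"older's inequality, see \cite[Lemma 3.6]{CoDe15} or \cite[Proposition 2.3]{FR13}. Neither gives the best constant, which is obtained in \cite[Theorem 2.5]{FR13} by maximizing a convex function over a polytope. The passage to the $\auc$ is made in \cite{CD13} by quoting a bound for plug-in scoring rules. That bound rests in turn on a formula for the $\auc$ deficit in terms of discordant and tied pairs, see \cite[Section 5]{Aga}.

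Our purpose is to remove these intermediate steps. We \textit{cap} all second moments at the smallest retained one, and bound the retained and discarded terms together by one inequality. The ingredients are classical. The capped sum is the ``ideal risk'' of Donoho and Johnstone \cite{DJ94}, and bounding it by a power sum is routine in thresholding and interpolation theory, \textit{cf} \cite{DeV98}. Its link with the $N$ largest terms underlies the variational formula of \cite{OT03}. The closest argument is that of DeVore, Petrova and Wojtaszczyk \cite{DPW}, who also flatten the leading terms, and then search for an extremal tail. What we add is the observation that these ingredients give the theorem at once, with its best constant. The proof in \cite{CoDe15} is already short, so the saving in length over it is small; Remark \ref{rk:compare} states the gain precisely.

Section \ref{sec:background} fixes the notation. Section \ref{sec:filter} states the results, numbered as in \cite{CD13}, and compares the arguments with earlier ones. Proofs are gathered in the Appendix, that of the main theorem coming first. They use no result from \cite{CD13}.

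\section{Background}\label{sec:background}
Only the following definitions are needed.

\subsection{Probabilistic Setup}
Let $X$ be a random element of a set $\X\subset\mathcal{L}_2([0,1])$ such that $\EE\|X\|^2<\infty$, and let $C_X(t,s)=\EE[X(t)X(s)]$. We do not need $X$ to be centered. The label $Y\in\{-1,+1\}$ satisfies $p=\PP\{Y=+1\}\in(0,1)$, and $\eta(x)=\PP\{Y=+1\mid X=x\}$ is the \textit{posterior probability}. Primes denote independent copies. For a real random variable $W$, we write $\|W\|_2=(\EE W^2)^{1/2}$.

\subsection{Functional Bipartite Ranking}
A \textit{scoring function} is a measurable map $s:\X\to\RR$. With $\sgn 0=0$, so that ties count for one half, $\auc(s)$ equals
\begin{equation}\label{eq:auc}
\tfrac12+\tfrac12\,\EE\big[\sgn(s(X)-s(X'))\mid Y=+1,\,Y'=-1\big].
\end{equation}
Its maximum over all scoring functions is denoted by $\auc^*$.

\section{Wavelet-Based Filtering}\label{sec:filter}
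We measure the cost of a filter first in mean square, then in terms of $\auc$.

\subsection{Filtering the Input Curves}
Let $(\psi_\lambda)$ be an orthonormal wavelet basis of $\mathcal{L}_2([0,1])$, as constructed in \cite{CDV93}. It consists of $2^{j_0}$ scaling functions and of $2^j$ wavelets at each level $j\geq j_0$. A wavelet of level $j$ has $\mathcal{M}$ vanishing moments and is supported in an interval of length at most $a2^{-j}$, where $a$ is a constant. Set
$$v_\lambda=\EE\big[\langle X,\psi_\lambda\rangle^2\big].$$
For a finite set $\J$ of indices, let $\Proj_\J$ be the orthogonal projection onto the span of $(\psi_\lambda)_{\lambda\in\J}$. By Parseval's identity, its \textit{distortion} is
\begin{equation}\label{eq:parseval}
\epsilon(\J)\overset{def}{=}\EE\|X-\Proj_\J X\|^2=\sum_{\lambda\notin\J}v_\lambda .
\end{equation}

\subsection{Linear Wavelet Filtering}
For $j\geq j_0$, let $\J_j$ index the scaling functions and the wavelets of level less than $j$, so that $\#\J_j=2^j$. The next result is quoted in \cite{CD13} from \cite{CDGO02}. It plays no part in the main theorem, and its standard proof is included only for completeness.

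\begin{theorem}\label{thm:lin}(\cite{CDGO02})
Let $0<r<\mathcal{M}$. Assume that $C_X$ is of class $\mathcal{C}^{2r}$ on the diagonal: there exist $K<\infty$ and, for each $u\in[0,1]$, a polynomial $Q_u$ of total degree at most $2r$ such that\footnote{This is the usual H\"older condition. The exponent $2r$ is missing from the corresponding footnote of \cite{CD13}.}
$$|C_X(t,s)-Q_u(t,s)|\leq K(|t-u|+|s-u|)^{2r}.$$
Then $\epsilon(\J_j)\leq c\,2^{-2rj}$ for some $c<\infty$ and all $j\geq j_0$.
\end{theorem}

\subsection{Non Linear Wavelet Filtering}
Let $\I_N$ index $N$ largest values of $v_\lambda$, ties being broken arbitrarily. Such a set exists because $\sum_\lambda v_\lambda<\infty$. The main theorem reads as follows.

\begin{theorem}\label{thm:main}
Let $r>0$ and $\theta=1/(1+2r)$. Assume that $A=\sum_\lambda v_\lambda^{\theta}<\infty$. Then, for all $N\geq1$,
$$\EE\|X-\Proj_{\I_N}X\|^2\leq\kappa_r\,A^{1+2r}\,N^{-2r},$$
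where $\kappa_r=(2r)^{2r}/(1+2r)^{1+2r}<1$.
\end{theorem}

This is \cite[Theorem 2]{CD13}, with an explicit constant and without the restriction $r<\mathcal{M}$. The proof applies to any orthonormal basis.

\begin{remark}\label{rk:compare}({\sc On earlier proofs.})
Let $t$ be the smallest retained moment. The proof in \cite{CoDe15}, \cite{FR13} invokes the hypothesis twice: on the retained terms, to get $Nt^\theta\leq A$, and on the discarded ones, to get $\epsilon(\I_N)\leq At^{1-\theta}$. It yields the constant $1$ in place of $\kappa_r$. Appendix \ref{app:main} invokes the hypothesis once, and finds
$$\epsilon(\I_N)+Nt\leq At^{1-\theta}.$$
This takes no more work than the second estimate alone, and it makes the first unnecessary. It also replaces the analysis of extremal sequences in \cite[Theorem 2.5]{FR13}.
\end{remark}

\subsection{Bias \textit{vs.} Dimension Reduction}
Let $\auc^*_\J$ be the maximum $\auc$ among scoring functions that depend on $x$ through $\Proj_\J x$ only.

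\begin{proposition}\label{prop:bias}{\sc (Loss of optimal AUC)}
Assume that $\eta$ is $L$-Lipschitz on $\X$. For every finite $\J$,
\begin{equation}\label{eq:transfer}
\auc^*-\auc^*_\J\leq\frac{L\sqrt{\epsilon(\J)}}{2\sqrt2\,p(1-p)}.
\end{equation}
Consequently, for some $c<\infty$:
\begin{itemize}
\item[(i)] $\auc^*-\auc^*_{\J_j}\leq c\,2^{-rj}$ for all $j\geq j_0$, in the setting of Theorem \ref{thm:lin};
\item[(ii)] $\auc^*-\auc^*_{\I_N}\leq c\,N^{-r}$ for all $N\geq1$, in the setting of Theorem \ref{thm:main}.
\end{itemize}
\end{proposition}

Projections at the finitely many levels $j<j_0$, which \cite{CD13} also allows, are covered here and in Theorem \ref{thm:lin} by enlarging $c$.

The proof compares two optimal values directly, as is done for other losses in \cite{vRW}. Each is an affine function of a Gini mean difference, a known fact (see \cite{CLV08}, \cite{CV09}) that we rederive in one display. The deficit of a suboptimal scoring rule never has to be analyzed.

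\begin{remark}\label{rk:sharp}({\sc Optimal constants.})
In \eqref{eq:transfer}, $\sqrt2$ may be replaced by $\sqrt3$. Assertion (ii) then holds with
\begin{equation}\label{eq:sharp}
c=\frac{L\sqrt{\kappa_rA^{1+2r}}}{2\sqrt3\,p(1-p)}.
\end{equation}
For given $r,A,L>0$ and $p$, this constant and that of Theorem \ref{thm:main} are the smallest ones valid for all $N$ and all distributions, see Appendix \ref{app:sharp}.
\end{remark}

\subsection{Model Selection}
The remaining statement of \cite{CD13}, its Proposition 4, is independent of the results above. For each $N$ in a finite set of positive integers, let $\mathcal{S}_N$ be a class of scoring functions depending on $\Proj_{\I_N}x$ only, whose level sets $\{s>t\}$ form a class of VC dimension at most $V_N$. We take $\mathcal{S}_N$ countable to ensure measurability. Given $n$ independent copies of $(X,Y)$, of which $n_+$ are positive and $n_-$ negative, $\widehat{\auc}(s)$ is defined by using the empirical class distributions in \eqref{eq:auc}. Let $(\widehat N,\widehat s)$ maximize $\widehat{\auc}(s)-\pen(N)$ over $N$ and $s\in\mathcal{S}_N$.

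\begin{remark}({\sc Two counterexamples.})
Suppose that only $N=1$ is allowed and that $X=Z\psi_\lambda$ for one index $\lambda$. Then \cite[Proposition 4]{CD13} asserts that $\auc^*-\EE[\auc(\widehat s)]\to0$, uniformly over distributions. This fails for two reasons.

First, the bias of the class is omitted. If $Z=Y$, $p=1/2$ and $\mathcal{S}_1=\{0\}$, the deficit is $1/2$.

Second, the class sizes matter. Let $p=1/n$, let $Z\in\{-1,+1\}$ equal $Y$ with probability $3/4$ given $Y$, and let $\mathcal{S}_1$ consist of the scores $Z$ and $-Z$. The first is optimal, with $\auc$ $3/4$, and the second has $\auc$ $1/4$. With probability tending to $1/(4e)$, there is exactly one positive example, it has $Z=-1$, and some negative example has $Z=+1$. The score $-Z$ is then selected, so the expected deficit is at least $1/(8e)-o(1)$. Centering $X$ changes nothing.
\end{remark}

The following version accounts for both effects.

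\begin{proposition}\label{prop:select}{\sc (Amended oracle inequality)}
Condition on the labels and assume $n_+,n_-\geq1$. Set $\tau^2=1/n_++1/n_-$,
$$b_N(m)=\sqrt{2\big(V_N\log(2m+1)+\log2\big)/m},$$
and $\pen(N)=b_N(n_+)+b_N(n_-)+\tau\sqrt{\log N}$. Then
\begin{multline*}
\auc^*-\EE[\auc(\widehat s)]\leq\tau\\
+\min_N\Big\{\auc^*-\sup_{s\in\mathcal{S}_N}\auc(s)+\pen(N)\Big\}.
\end{multline*}
\end{proposition}

When $n_+=n_-$, the sum $b_N(n_+)+b_N(n_-)$ is exactly the penalty of \cite{CD13}.

\section{Conclusion}
The distortion rate of the nonlinear filter of \cite{CD13}, together with its best constant, follows from the fact that a minimum is at most a geometric mean. Its effect on ranking accuracy is then read off from a triangle inequality. As in the analysis of \cite{CD13}, the filter is defined from the true second moments; the effect of estimating them has not been considered.

\appendices

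\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $t=\min_{\lambda\in\I_N}v_\lambda$. Then $\min(v_\lambda,t)$ equals $t$ on $\I_N$ and $v_\lambda$ elsewhere, so \eqref{eq:parseval} gives
$$\epsilon(\I_N)+Nt=\sum_\lambda\min(v_\lambda,t)\leq\sum_\lambda v_\lambda^\theta\,t^{1-\theta}=At^{1-\theta}.$$
In terms of $u=N^{1+2r}t$, this reads
$$N^{2r}\epsilon(\I_N)\leq Au^{1-\theta}-u .$$
The maximum of the right side over $u\geq0$ is $\kappa_rA^{1+2r}$, attained where $u^\theta=(1-\theta)A$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:bias}}\label{app:bias}
Gini's mean difference $\Gamma(W)=\EE|W-W'|$ is a seminorm, and $\Gamma(W)\leq\|W-W'\|_2\leq\sqrt2\,\|W\|_2$.

Let $Z$ be a measurable function of $X$ and $h=\EE[\eta(X)\mid Z]=\PP\{Y=+1\mid Z\}$. If $s(X)$ is a function of $Z$ and $\sigma=\sgn(s(X)-s(X'))$, then \eqref{eq:auc} gives
$$\auc(s)-\frac12=\frac{\EE[h(1-h')\sigma]}{2p(1-p)}=\frac{\EE[(h-h')\sigma]}{4p(1-p)},$$
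since exchanging the two copies changes the sign of $\sigma$. The last numerator is at most $\Gamma(h)$, with equality for $s(X)=h$. Apply this to $Z=X$ and to $Z=\Proj_\J X$, keeping the letter $h$ for the second case:
\begin{align*}
4p(1-p)(\auc^*-\auc^*_\J)&=\Gamma(\eta(X))-\Gamma(h)\\
&\leq\Gamma(\eta(X)-h)\\
&\leq\sqrt2\,\|\eta(X)-h\|_2 .
\end{align*}
As $h$ is the best mean square approximation of $\eta(X)$ by a function of $\Proj_\J X$,
$$\|\eta(X)-h\|_2\leq\|\eta(X)-\eta(\Proj_\J X)\|_2\leq L\sqrt{\epsilon(\J)}.$$
Here $\Proj_\J X$ may fall outside $\X$, so $\eta$ stands for McShane's extension $z\mapsto\inf_{x\in\X}\{\eta(x)+L\|x-z\|\}$, which is $L$-Lipschitz and agrees with $\eta$ on $\X$ \cite{McS34}. This proves \eqref{eq:transfer}. Theorems \ref{thm:lin} and \ref{thm:main} then give (i) and (ii). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lin}}
Let $\psi_\lambda$ be a wavelet of level $l$ and $u$ a point of its support. Each monomial of $Q_u$ has degree less than $\mathcal{M}$ in at least one variable. Moreover $(\int|\psi_\lambda|)^2\leq a2^{-l}$ by the Cauchy--Schwarz inequality. Hence
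\begin{align*}
v_\lambda&=\iint(C_X-Q_u)(t,s)\,\psi_\lambda(t)\psi_\lambda(s)\,dt\,ds\\
&\leq K(2a2^{-l})^{2r}\,a2^{-l}.
\end{align*}
Summing over the $2^l$ wavelets of each level $l\geq j$ gives the claim, with $c=Ka(2a)^{2r}/(1-2^{-2r})$. \hfill$\blacksquare$

\section{Proof of Remark \ref{rk:sharp}}\label{app:sharp}
For the upper bound, use in Appendix \ref{app:bias} the classical inequality $\Gamma(W)\leq(2/\sqrt3)\|W\|_2$, usually attributed to Glasser \cite{Gla61}. To check it, let $R(w)=\EE\sgn(w-W')$, so that $\Gamma(W)=2\,\EE[WR(W)]$. For any reals $x,y,z$, the three cyclic versions of $\sgn(x-y)\sgn(x-z)$ sum to at most $1$. Thus
$$\EE[R(W)^2]=\EE[\sgn(W-W')\sgn(W-W'')]\leq1/3,$$
and the Cauchy--Schwarz inequality concludes.

For optimality, let $D=\lceil N/(2r)\rceil$ and $v=(A/(N+D))^{1+2r}$. Take disjoint index sets $\I$ and $\J$ of sizes $N$ and $D$, and independent variables $U,V$, uniform on $[-\sqrt3,\sqrt3]$. Put $g=D^{-1/2}\sum_{\lambda\in\J}\psi_\lambda$ and
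$$X=\sqrt v\,V\sum_{\lambda\in\I}\psi_\lambda+\sqrt{Dv}\,Ug,\qquad\eta(x)=p+L\langle x,g\rangle .$$
Then $\sum_\lambda v_\lambda^\theta=A$, we may take $\I_N=\I$, and
$$\epsilon(\I)=Dv\sim\kappa_rA^{1+2r}N^{-2r}\quad\text{as }N\to\infty .$$
For large $N$, the function $\eta$ maps the support of $X$ into $[0,1]$. Since $\Proj_\I X$ is independent of $Y$ and $\Gamma(U)=2/\sqrt3$,
$$\auc^*-\auc^*_\I=\frac{\Gamma(\eta(X))}{4p(1-p)}=\frac{L\sqrt{\epsilon(\I)}}{2\sqrt3\,p(1-p)},$$
which is equivalent to $cN^{-r}$ with $c$ as in \eqref{eq:sharp}. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:select}}
We combine the usual penalization argument \cite{Lug02} with a reduction to one-sample deviations, which goes back to \cite{BM58} for a single score. Let $G_\pm$ be the law of $X$ given $Y=\pm1$, and $\widehat G_\pm$ its empirical version. Set $D_N=D_N^++D_N^-$, where
$$D_N^\pm=\sup_{s\in\mathcal{S}_N,\;t\in\RR}\big|(\widehat G_\pm-G_\pm)\{s>t\}\big|.$$
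By monotone limits, $D_N^\pm$ also bounds the deviations on the sets $\{s\geq t\}$. In either variable, the kernel $\frac12+\frac12\sgn(s(x)-s(x'))$ is the average of the indicators of $\{s>t\}$ and $\{s\geq t\}$ for some $t$, or of their complements. Replacing $G_+$ and $G_-$ by their empirical versions one at a time therefore gives
$$|\widehat{\auc}(s)-\auc(s)|\leq D_N\quad\text{for all }s\in\mathcal{S}_N .$$

We use two standard inequalities, see \cite{Lug02}. The first is the Vapnik--Chervonenkis bound $\EE D_N^\pm\leq b_N(m)$, with $m=n_\pm$. Indeed, after symmetrization with a second sample and random signs, Sauer's lemma leaves a maximum of at most $M=2(2m+1)^{V_N}$ centered sub-Gaussian variables with variance factor $1/m$, whose mean is at most $\sqrt{2(\log M)/m}$.

The second is the bounded differences inequality: a function of independent variables that changes by at most $c_i$ with the $i$-th one exceeds its mean by more than $t\geq0$ with probability at most $\exp(-2t^2/\sum_ic_i^2)$. For $D_N$ we have $\sum_ic_i^2=\tau^2$. Hence $W=\max_N(D_N-\pen(N))_+$ satisfies
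$$\PP\{W>t\}\leq\sum_NN^{-2}e^{-2t^2/\tau^2}\leq2e^{-2t^2/\tau^2},$$
so that $\EE W\leq\|W\|_2\leq\tau$. For any fixed $N$ and $s\in\mathcal{S}_N$,
\begin{align*}
\auc(\widehat s)&\geq\widehat{\auc}(\widehat s)-\pen(\widehat N)-W\\
&\geq\widehat{\auc}(s)-\pen(N)-W .
\end{align*}
Take expectations, note that $\EE[\widehat{\auc}(s)]=\auc(s)$, and optimize over $s$ and $N$. \hfill$\blacksquare$

\end{document}
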